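# How to Tame a Spectrum: Definable Basins for O-Minimal Diffusions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study reversible diffusions whose stationary densities range over a family definable in $\mathbb R_{\mathrm{an,exp}}$. An example is the family of Gibbs densities of a fixed neural architecture, over all weights and all temperatures. We prove three statements uniformly in the family. A large multiplicative spectral gap can occur only at bounded rank. The whole spectrum agrees, up to one constant factor, with a definable function of the parameters and the index. At every large gap, the leading eigenspace is close to the span of the indicators of disjoint definable basins of bounded complexity. No nondegeneracy, curvature, boundary regularity or compactness is assumed. The main tool is a replacement theorem: every Sobolev function can be replaced by a nearby definable function of bounded complexity, at the cost of a bounded factor in energy.

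## 1 Introduction

A neural network of fixed architecture computes a function definable in an o-minimal structure. Its level sets therefore have bounded topological complexity, whatever the weights. The long-term behavior of a stochastic system built from the network is governed by something different, the spectrum of a transfer operator. Does the tameness of the network pass to this spectrum?

Wyss [24] proposed that it does. His Semantic Characterization Theorem asserts that the dynamics of a continuous model collapses onto finitely many spectral basins, and that these basins are definable. The argument in [24] takes definability to be preserved by integration and by limits. Neither operation preserves it: already the primitive of $e^{-x^2}$ is not definable in $\mathbb R_{\mathrm{an,exp}}$ [13]. Moreover, any single compact operator has finitely many dominant modes. The substance of the question is whether the number and the complexity of the basins stay bounded as the parameters vary.

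For general definable kernels the complexity does not stay bounded (Example 4.1). We show that for reversible diffusions the proposed picture is correct, with definability understood up to a controlled error. The time scales are tame as well: up to a constant factor, one formula gives every eigenvalue for every value of the parameters.

Section 2 fixes the setting. Section 3 states and proves the theorem. Section 4 shows its limits by examples, Section 5 reviews related work, and Section 6 discusses what remains open. A lemma on integration is proved in the appendix.

## 2 Preliminaries

### 2.1 Definable Families

Fix a polynomially bounded o-minimal expansion $\mathcal S$ of the real field that defines $\exp|_{[0,1]}$. *Definable* means definable with parameters in $(\mathcal S,\exp)$, which is o-minimal [14]. The main case is $\mathbb R_{\mathrm{an,exp}}$.

The word *bounded*, applied to counts, and the symbols $\lesssim,\asymp$ refer to constants that depend only on the definable families under discussion. An object has *bounded complexity* if it belongs to a definable family that depends only on those families. Which member it is may depend arbitrarily on non-definable data, such as a test function. Each result below holds for all definable families, so we may apply it with centers, radii and slicing coordinates as extra parameters.

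We use freely cell decomposition, piecewise monotonicity and $C^1$ smoothness, definable choice, and uniform bounds on numbers of components [11]. We also use three consequences.

* **(F1)** A bounded definable function $u(z,y)$, $z\in\mathbb R$, that is continuous in $y$ is jointly continuous away from boundedly many values of $z$ [11, Ch. 6, §2].
* **(F2)** A continuous definable function on an open set is absolutely continuous on compact segments. So it lies in $W^{1,2}_{\rm loc}$ if its a.e. gradient is locally square integrable.
* **(F3)** For a definable family of subsets of $[0,1]^n$ of dimension $<n$, there is $j$ such that each member misses a closed dyadic cube of side $2^{-j}$.

To prove (F3), use induction on $n$. All but boundedly many slices miss one of a fixed finite list of cubes. By uniform finiteness, one of these cubes is missed along an interval of length $\gtrsim1$.

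**Lemma 2.1 (Approximate integration).** *Let $w_t\ge0$ be a definable family of functions on $\mathbb R^d$.*

1. *If $d=1$, there is a definable family $W_t$ with $W_t'\asymp w_t$ away from boundedly many points.*
2. *There is a definable $m(t)\in[0,\infty]$ with $m(t)\asymp\int w_t$.*
3. *Where $0<m(t)<\infty$, there is a definable family of maps $\varphi_t:(0,1)^d\to\{w_t>0\}$ such that $\int h\circ\varphi_t\lesssim m(t)^{-1}\int hw_t$ for all Borel $h\ge0$.*

The proof is in Appendix A. We call $m$ an *approximate mass* and $\varphi_t$ a *core*.

### 2.2 Assumptions

**Assumption 2.2.** Let $d\ge1$, and let $t$ range over a definable set.

* **(A1)** The sets $\Omega_t\subseteq\mathbb R^d$ are nonempty and open, and form a definable family.
* **(A2)** The functions $w_t:\Omega_t\to(0,\infty)$ are continuous and integrable, and form a definable family.

We usually omit $t$. Put
$$\|f\|^2=\int_\Omega f^2w,\qquad E(f)=\int_\Omega|\nabla f|^2w .$$
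Let $H^1$ be the space of $f\in W^{1,2}_{\rm loc}(\Omega)$ for which both are finite. Smooth functions are dense in $H^1$ by the Meyers–Serrin argument.

The form $E$ defines the self-adjoint operator $L=-w^{-1}\operatorname{div}(w\nabla\,\cdot\,)$ with reflecting boundary conditions. The *transfer operators* are $P^\tau=e^{-\tau L}$. The min–max values
$$\lambda_k=\inf_{V\subset H^1,\ \dim V=k}\ \max_{0\ne f\in V}\frac{E(f)}{\|f\|^2},\qquad 0=\lambda_1\le\lambda_2\le\cdots,$$
are the eigenvalues of $L$ as long as they lie below its essential spectrum. We call $E(f)/\|f\|^2$ the *quotient* of $f$.

**Example 2.3 (Neural energies).** Let $V_\theta(x)$ be a network of fixed architecture, built from affine maps, products, ReLU, $\tanh$ and softmax. Take $\Omega=(0,1)^d$, $t=(\theta,\beta)$ and $w_t=e^{-\beta V_\theta}$. Then $P^\tau$ is Langevin dynamics at inverse temperature $\beta$. One may also let $x$ be the weights and $V$ the loss on a sample of fixed size, with the sample as the parameter.

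We need one elementary inequality. Let $m,\omega>0$ be continuous on an open interval $J$, with $\ell=\int_J\omega<\infty$ and $m\omega$ monotone. Call the end of $J$ toward which $m\omega$ increases the *heavy end*. If $\int_J mF'^2<\infty$, then $F$ has a limit $c$ at the heavy end, and
$$\int_J m\omega^2(F-c)^2\le\ell^2\int_J mF'^2. \tag{1}$$
Indeed, the integral of $1/m=\omega/(m\omega)$ between $z$ and the heavy end is at most $\ell/(m\omega)(z)$. Apply Cauchy–Schwarz to $F(z)-c$, multiply by $m\omega^2$, and integrate.

## 3 The Spectral Tameness Theorem

For disjoint sets $\mathcal B_1,\dots,\mathcal B_k$ of positive mass, let $\Pi_{\mathcal B}$ be the orthogonal projection of $L^2(w)$ onto the span of their indicators.

**Theorem 3.1.** *Under Assumption 2.2 there are constants $r,C$, a definable function $\Lambda$, and a definable family of sets $\mathfrak B$ such that the following hold for every $t$.*

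**(i) (Spectral collapse)** *For $l\ge k>r$,*
$$\lambda_l\le C\,(l/k)^2\,\lambda_k .$$
*If $\Omega_t$ lies in a ball of radius $R$, then also $\lambda_k\ge k^{2/d}/(CR^2)$ for $k>r$, so $P^\tau$ is compact for $\tau>0$.*

**(ii) (Logical tameness)** *For all integers $k\ge1$,*
$$C^{-1}\Lambda(t,k)\le\lambda_k(t)\le C\Lambda(t,k).$$

**(iii) (Definable basins)** *For each $\eta>0$ there is $\varepsilon>0$, independent of $t$ and $k$, with the following property. If $\lambda_k<\varepsilon\lambda_{k+1}$, then $k\le r$, and there are disjoint $\mathcal B_1,\dots,\mathcal B_k\in\mathfrak B$ such that*
$$\|\Pi_k-\Pi_{\mathcal B}\|\le\eta .$$
*Here $\Pi_k$ is the projection onto the first $k$ eigenfunctions.*

**Remark 3.2 (Scope).** The family $\mathfrak B$ does not depend on $\eta$. The estimate in (iii) is in operator norm, so it locates even basins of arbitrarily small probability.

**Proof strategy.** Section 3.1 cuts the domain into boundedly many definable pieces with a uniform Poincaré inequality. Section 3.2 uses these pieces on spheres to prove the replacement theorem. Sections 3.3–3.5 deduce the three parts by localization.

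### 3.1 Poincaré Pieces

We argue by slicing. The mass of a slice may move very fast as the slice moves. The next lemma shows that a fixed share of it travels only a bounded total distance.

**Lemma 3.3 (Sweeping).** *Let $\varphi(z,u)$, for $z\in I\subseteq\mathbb R$ and $u\in(0,1)^n$, be a definable family of maps into a closed unit ball. Up to boundedly many points, $I$ splits definably into boundedly many open intervals $J$ with the following property. There are a closed cube $D\subset(0,1)^n$ of volume $\gtrsim1$ and a continuous definable $v\ge0$ such that $\varphi$ is $C^1$ near $J\times D$, and*
$$|\partial_z\varphi(z,u)|\le v(z)\ \text{ on }J\times D,\qquad \int_Jv\lesssim1 .$$

*Proof.* Let $O$ be the open set on which $\varphi$ is $C^1$. For all but boundedly many $z\in I$, the set $[0,1]^n\setminus O_z$ has dimension $<n$. Add to it the boundary of $\{u\in O_z:|\partial_z\varphi|\le a\}$. Apply (F3) to these sets, with $z$ and $a$ as parameters, to fix a dyadic grid.

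Put $v(z)=\sum_{u,i}|\partial_z\varphi_i(z,u)|$, where $u$ runs over the centers of the grid cubes. Each $\varphi_i(\cdot,u)$ is bounded and has boundedly many intervals of monotonicity, so $\int v\lesssim1$.

For $a=v(z)$, some grid cube $D$ misses the set constructed above. Its center satisfies $|\partial_z\varphi|\le v(z)$, so by connectedness all its points do. Finally, cut $I$ so that $D$ is constant and $v$ is continuous on each interval. ∎

**Proposition 3.4 (Poincaré pieces).** *There is a constant $N$ such that, if $\Omega$ lies in a ball of radius $R$, it splits into at most $N$ sets $Y$, definably in the parameters, with*
$$\inf_{c\in\mathbb R}\int_Y(f-c)^2w\lesssim R^2\int_Y|\nabla f|^2w\qquad(f\in H^1). \tag{2}$$

*Proof.* Rescale to the unit ball, and assume $f\in C^1$. We use induction on $d$, starting from the trivial case $d=0$. Write $x=(z,y)$. The $z$ for which $w(z,\cdot)$ is not integrable form a null set, which is definable by Lemma 2.1. So there are boundedly many of them.

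Split the other slices by induction. Follow one of the resulting families $Y(z)$ over the set where it has positive mass. Let $m(z)$ be its approximate mass and $\varphi(z,\cdot)$ its core. On an interval $J$ given by Lemma 3.3, put
$$F(z)=\frac1{|D|}\int_Df(z,\varphi(z,u))\,du,\qquad G(z)=\int_{Y(z)}|\nabla f|^2w\,dy .$$
Then $F$ is $C^1$. Apply Lemma 2.1(3) to $(f-c)^2$, with $c$ the best constant on $Y(z)$, and to $|\nabla f|^2$. For a.e. $z$ this gives
$$\int_{Y(z)}(f-F(z))^2w\,dy\lesssim G(z),\qquad m(z)F'(z)^2\lesssim(1+v(z))^2G(z). \tag{3}$$

Cut $J$ further so that $m$ is continuous and $m/(1+v)$ is monotone. Use (1) with $m/(1+v)^2$ in place of $m$ and with $\omega=1+v$. It yields $\int_Jm(F-c)^2\lesssim\int_JG$ for some $c$. Together with (3), this proves (2) for the union of the $Y(z)$ over $J$. These unions cover $\Omega$ up to a null set, which we take as one more piece. ∎

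Stereographic charts on two hemispheres show that Lemma 2.1(2),(3) and Proposition 3.4 also hold on the unit sphere.

### 3.2 Definable Replacement

**Theorem 3.5 (Replacement).** *Let $\Omega$ lie in the unit ball. Let $b_0,b_1\ge0$ be definable families of locally bounded, integrable functions on $\Omega$, and put*
$$Q(f)=\int_\Omega\big(|\nabla f|^2w+f^2b_0+(f-1)^2b_1\big).$$
*For every $f\in H^1$ with $Q(f)<\infty$ there is a continuous $g\in H^1$ of bounded complexity with*
$$Q(g)+\|f-g\|^2\lesssim Q(f).$$

We will apply this with $b_0=b_1=0$, but the induction needs the general form. We begin with a lemma in one variable.

**Lemma 3.6.** *Let $m,\omega>0$ be definable families of continuous functions on open intervals $J$, with $\int_J\omega\le2$. For every $\xi\in C^1(J)$ with $\int m\xi'^2<\infty$ there is a continuous $\tilde\xi$ of bounded complexity such that*
$$|\tilde\xi|\le4|\xi|,\qquad \int m\tilde\xi'^2+\int m\omega^2(\xi-\tilde\xi)^2\lesssim\int m\xi'^2 .$$

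*Proof.* Cut $J$ into boundedly many intervals on which $m\omega$ is monotone and Lemma 2.1(1) gives a $C^1$ coordinate $s$ with $s'\asymp1/m$. Work on one of them, and let $e=\int\xi_s^2\,ds\asymp\int m\xi'^2$. If $e=0$, keep $\xi$.

Otherwise, at each finite end $s_0$ of the $s$-interval, $\xi$ has a limit $a$. Put $\ell=a^2/(4e)$. By Cauchy–Schwarz, $|\xi-a|\le|a|/2$ within distance $\ell$ of $s_0$. So the tent $a(1-|s-s_0|/\ell)_+$, read as $0$ if $a=0$, has modulus at most $2|\xi|$ and energy at most $4e$.

If both ends are finite and one of the two values of $\ell$ exceeds the length of the interval, let $\tilde\xi$ be the linear interpolant of the end values. It has modulus at most $3|\xi|$ and energy at most $e$. In all other cases, let $\tilde\xi$ be the sum of the tents at the finite ends.

Now $\xi-\tilde\xi$ vanishes at the finite ends. These include the cut points inside $J$, so $\tilde\xi$ is continuous. They also include the heavy end, where $1/m$ is integrable. Thus (1) gives the remaining estimate. ∎

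*Proof of Theorem 3.5.* We use induction on $d$, the case $d=0$ being trivial. The statement in dimension $d-1$ implies the same statement on $S^{d-1}$. To see this, apply it on two overlapping caps and glue with a definable partition of unity $\chi_a$, using
$$\nabla\sum\chi_ag_a=\sum\chi_a\nabla g_a+\sum(g_a-f)\nabla\chi_a. \tag{4}$$
If $Q(f)=0$, then $f$ is locally constant and we take $g=f$. Otherwise we may assume $f\in C^1(\Omega)$, by the Meyers–Serrin argument.

**Step 1: Each sphere gives a finite network.** Fix a center $p\in\mathbb R^d$ and write $x=p+e^zy$ with $y\in S^{d-1}$. In integrals over the cylinder $\mathbb R\times S^{d-1}$ or its slices, $w$ and $b_i$ will stand for $e^{(d-2)z}w$ and $e^{dz}b_i$. Then $Q$ has the same form on the cylinder. These weights are integrable on all but boundedly many slices $\Omega_z$.

Let $Y_2(z),\dots,Y_n(z)$ be the Poincaré pieces of $\Omega_z$ that have positive mass. Number them so that their approximate masses satisfy $m_2\ge\dots\ge m_n$. Put $b_j=w1_{Y_j}$ for $j\ge2$. For $c=(c_0,\dots,c_n)$ define
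$$F_z(u,c)=\int_{\Omega_z}\Big(|\nabla_yu|^2w+\sum_{j=0}^n(u-c_j)^2b_j\Big),\qquad q_z(c)=\min_uF_z(u,c).$$
The minimum exists by Hilbert space projection, and $q_z$ is a nonnegative quadratic form. It vanishes on constant vectors and satisfies $q_z(|c|)\le q_z(c)$. Hence
$$q_z(c)=\sum_{i<j}\kappa_{ij}(z)(c_i-c_j)^2,\qquad\kappa_{ij}\ge0. \tag{5}$$

For $S\subseteq\{0,\dots,n\}$, the functional $F_z(\cdot,1_S)$ has the form $Q$ on the sphere, with potentials $\sum_{j\notin S}b_j$ and $\sum_{j\in S}b_j$. By induction, a continuous member of a fixed definable family attains its minimum up to a bounded factor. By Lemma 2.1, the value of the functional on that family is comparable to a definable function. Definable choice, followed by truncation, therefore gives definable functions $u_S(z,y)\in[0,1]$, continuous in $y$, with
$$F_z(u_S,1_S)\asymp q_z(1_S). \tag{6}$$

**Step 2: The network reduces to a tree.** We claim that each $j\ge1$ can be given a parent $\pi(j)<j$ so that
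$$\sum_{j\ge1}(c_j-c_{\pi(j)})^2\,q_z(1_{S_j})\lesssim q_z(c)\quad\text{for all }c. \tag{7}$$
Here $S_j$ consists of $j$ and its descendants.

Choose $\pi(n)$ to maximize $\kappa_{in}$ over $i$. Then $q_z(1_{\{n\}})\le n\kappa_{\pi(n)n}$, which bounds the term $j=n$. By the triangle inequality for $\sqrt{q_z}$, changing $c_n$ to $c_{\pi(n)}$ then increases $q_z(c)$ by at most a bounded factor. Merge $n$ with its parent and repeat. This proves the claim.

The tree can be chosen definably. Indeed, if $a_1<a_2<\cdots$ are the values of $c$, then (5) gives
$$q_z(c)\asymp\sum_i(a_{i+1}-a_i)^2q_z(1_{\{c>a_i\}}).$$
By (6) and Lemma 2.1, this is comparable to a definable function. We test (7) on that function, with a large fixed constant.

**Step 3: Exceptional radii.** Cut the $z$-line at boundedly many points, including those of the non-integrable slices. We can arrange that on each remaining interval:

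* $n$ and $\pi$ are constant and the $m_j$ are continuous;
* the $u_S$ are jointly continuous, by (F1);
* Lemma 3.3 applies to the core of each $Y_j$, with speed bound $v_j$.

Given $K\ge1$, let $Z(p)$ be the closure of the set of all $z$ such that $z$ is a cut point, or some $v_j(z)>K$, or some $u=u_S$ is $C^1$ near a point $(z,y)$ at which
$$|\partial_zu|>K(|\nabla_yu|+1). \tag{8}$$
This set is definable in $(t,p,K)$. So its number of components is bounded independently of $K$.

Its length is $\lesssim1/K$. For the condition $v_j>K$ this follows from $\int v_j\lesssim1$. For (8), choose a witness $y(z)$ definably in $(t,p,K,z)$. By the chain rule, at a.e. such $z$ either $|y'|\ge K$ or $|\frac d{dz}u(z,y(z))|\ge K$. Both derivatives have bounded $L^1$ norm, by piecewise monotonicity.

We now fix $K$ large, and then $\eta_0\in(0,1)$ small, so that for all $t$ and $p$ the closed $\eta_0$-neighborhood of $Z(p)$ has length less than $1/4$.

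**Step 4: Replacement on a shell.** Let $J=(\alpha,\beta)$ miss $Z(p)$, where $-\infty\le\alpha<\beta<\infty$. Put $\omega=e^{z-\beta}+e^{\alpha-z}$, and let $\Omega_J$ be the part of $\Omega$ where $z\in J$. We construct a continuous $g$ of bounded complexity on $\Omega_J$ such that, in the original coordinates,
$$Q_{\Omega_J}(g)+\int_{\Omega_J}\frac{\omega^2}{|x-p|^2}(f-g)^2w\,dx\lesssim Q(f). \tag{9}$$
On the cylinder the second term is $\iint\omega^2(f-g)^2w$.

Set $c_0=0$ and $c_1=1$. For $j\ge2$, let $c_j(z)$ be the core average of $f$ on $Y_j(z)$, as in the proof of Proposition 3.4. Put $\xi_j=c_j-c_{\pi(j)}$. Then $\xi_1=1$ and $c=\sum_{j\ge1}\xi_j1_{S_j}$. We have $v_j\le K$ on $J$, and each parent either has constant value or is at least as heavy as its child. So (3) gives
$$\int_J\Big(F_z(f,c)+\sum_{j\ge2}m_j\xi_j'^2\Big)dz\lesssim Q(f). \tag{10}$$

For $j\ge2$, obtain $\tilde\xi_j$ from Lemma 3.6 with weights $m_j$ and $\omega$. Keep $\tilde\xi_1=1$. Define
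$$g_j=\min\big(1,(3u_{S_j}-1)_+\big),\qquad g=\sum_{j\ge1}\tilde\xi_jg_j,\qquad\tilde c=\sum_{j\ge1}\tilde\xi_j1_{S_j}.$$
Then $g$ is continuous and has bounded complexity. Also $\tilde c_0=0$ and $\tilde c_1=1$.

*Energy within slices.* The truncation defining $g_j$ is $3$-Lipschitz and fixes $0$ and $1$. Hence $F_z(g_j,1_{S_j})\lesssim q_z(1_{S_j})$. Since $F_z$ is a nonnegative quadratic form in the pair $(u,c)$, the bound $|\tilde\xi_j|\le4|\xi_j|$ and (7) give
$$F_z(g,\tilde c)\lesssim\sum_j\tilde\xi_j^2\,q_z(1_{S_j})\lesssim q_z(c)\le F_z(f,c). \tag{11}$$
This controls every term of $Q_{\Omega_J}(g)$ except the one involving $\partial_zg$.

*Energy across slices.* Almost everywhere that $\partial_zg_j\ne0$, the value $u_{S_j}$ is at distance at least $1/3$ from both $0$ and $1$. Since (8) fails, we have a.e. on each $Y_i$
$$|\partial_zg_j|\lesssim|\nabla_yu_{S_j}|+|u_{S_j}-1_{S_j}(i)| .$$
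Thus $\int_{\Omega_z}|\partial_zg_j|^2w\lesssim q_z(1_{S_j})$.

For $j\ge2$, the pieces indexed by $S_j$ have total mass $\lesssim m_j$. Hence $q_z(1_{S_j})\le F_z(0,1_{S_j})\lesssim m_j$, and therefore $\int_{\Omega_z}g_j^2w\lesssim m_j$. The product rule and (11) now give
$$\int_{\Omega_z}|\partial_zg|^2w\lesssim F_z(f,c)+\sum_{j\ge2}m_j\tilde\xi_j'^2 .$$

*Distance to $f$.* Compare $f$ with $c_i$, and $g$ with $\tilde c_i$, on each $Y_i$. Use (11) and the inequality $m_i\le m_j$ for $i\in S_j$. This gives
$$\int_{\Omega_z}(f-g)^2w\lesssim F_z(f,c)+\sum_{j\ge2}m_j(\xi_j-\tilde\xi_j)^2 .$$

Integrate the three estimates over $J$, the last one against $\omega^2\le4$. Lemma 3.6 and (10) then give (9).

**Step 5: The shells cover all but boundedly many points.** Call a pair $(s,x)$, with $0<s\le1$ and $|x|<1$, *bad* if
$$\operatorname{dist}(\log|x-p|,Z(p))\le\eta_0\quad\text{for every }p\text{ with }s\le|x-p|\le4s .$$
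The bad pairs form a definable set.

Along a path of bad pairs with $s\in[\sigma,2\sigma]$, the point $x$ stays within distance $\sigma$ of its starting point $x_0$. Suppose not. Stop at the first $x_1$ with $|x_1-x_0|=\sigma$, and take $p=x_0-3(x_1-x_0)$. Up to that time $|x-p|\in[2\sigma,4\sigma]\subseteq[s,4s]$. So $\log|x-p|$ stays within $\eta_0$ of $Z(p)$. But it covers an interval of length $\log(4/3)>1/4$, contrary to Step 3.

Decompose the bad set into boundedly many cells, with $s$ as first coordinate. Two points of a cell are joined in that cell by a path on which $s$ is monotone. Summing over dyadic ranges of $s$ gives $|x-x'|\le\max(s,s')$. Let $s'$ tend to its infimum on the cell, and take a limit point of the $x'$. This point lies within distance $s$ of $x$ for every $(s,x)$ in the cell.

Let $X$ consist of these limit points and the origin, and put $\delta(x)=\operatorname{dist}(x,X)$. If $|x|<1$ and $x\notin X$, then $(\delta(x)/2,x)$ is not bad. Thus the ball $B(x,\eta_0\delta(x)/4)$ lies in a shell to which Step 4 applies, with $|J|=2\eta_0$. On this ball the factor $\omega^2/|x-p|^2$ in (9) is $\asymp\delta^{-2}$.

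**Step 6: Gluing.** Choose $\rho_0\in(0,1)$, depending on $t$, so small that the following holds for each $p\in X\cap\Omega$. The ball $B(p,\rho_0)$ lies in $\Omega$, and on it $w$ varies by a factor at most $2$ and $\rho_0^2(b_0+b_1)\le w$. Put
$$Z=\{0,\log\rho_0\}\cup\{\log|p-p'|:p\ne p'\in X\}\cup\bigcup_{p\in X}Z(p),$$
$$\Gamma_a=\{x:|x|<1,\ \operatorname{dist}(\log\delta(x),Z)\le a\}.$$
The set $Z$ has bounded length and boundedly many components. We use two kinds of patches.

First, cover $\Gamma_2$ by boundedly many balls $B(x,\eta_0\delta(x)/12)$ with $x\in\Gamma_2$. For each, take a definable cutoff that equals $1$ on the ball, vanishes outside its double, and has gradient $\lesssim1/\delta$. Step 5 supplies a local replacement.

Second, for each $p\in X$ and each component $J$ of $(-\infty,0)\setminus Z$, take the shell $\{\log|x-p|\in J\}$ with the cutoff
$$\min\big(1,(\operatorname{dist}(\log|x-p|,Z)-1)_+\big).$$
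Step 4 supplies a local replacement. There is one exception. If $p\in\Omega$ and $J=(-\infty,\beta)$, add $p$ to the patch and use instead the constant equal to the mean of $f$ on $B(p,e^\beta)$. This constant satisfies (9), by the ordinary Poincaré inequality and the choice of $\rho_0$.

On the support of a shell cutoff, $|x-p|$ differs from each nonzero $|p-p'|$ by a factor at least $e$. Hence
$$(1-1/e)|x-p|\le\delta(x)\le|x-p| .$$
It follows that all the cutoffs have gradient $\lesssim\delta^{-1}1_{\Gamma_3}$. It also follows that a point of $\Gamma_3$ in this support has $z$ within distance $4$ of an end of $J$, so that $\omega\gtrsim1$ there. Moreover $\omega/|x-p|\ge e^{-\beta}\ge1$ throughout the shell.

Thus each local replacement $g_a$ satisfies, on the support of its cutoff,
$$Q(g_a)+\int(1+\delta^{-2}1_{\Gamma_3})(f-g_a)^2w\lesssim Q(f).$$
At every point of $\Omega$ some cutoff equals $1$: outside $\Gamma_2$, use a shell about the nearest point of $X$. Divide the cutoffs by their sum to get a partition of unity $\chi_a$. Then $g=\sum\chi_ag_a$ is continuous and has bounded complexity. Formula (4) and convexity give the required estimate, and $g\in H^1$ by (F2). ∎

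**Corollary 3.7.** *Fix $n$ and $\varepsilon>0$, and let constants and complexity depend on them. If $f\in H^1$ vanishes outside $n$ balls of radius $\rho$, there is a continuous $g$ of bounded complexity, vanishing outside the doubled balls, with*
$$E(g)\lesssim E(f),\qquad\|f-g\|^2\le\varepsilon^2\rho^2E(f).$$

*Proof.* Take a definable Lipschitz partition of unity subordinate to a lattice of balls whose radius is a small multiple of $\varepsilon\rho$. Apply Theorem 3.5, rescaled and with $b_0=b_1=0$, on the boundedly many lattice balls that meet the given balls. Use $0$ on the others. Glue by (4), using bounded overlap. ∎

**Interpretation.** Up to constants, minimizing energy over the Sobolev space is the same as minimizing it over a finite-dimensional definable family.

### 3.3 Spectral Collapse

For $\rho>0$, take smooth functions $\chi_a$ supported in $B(a,\rho)$, for $a\in(\rho/\sqrt d)\mathbb Z^d$, with $\sum\chi_a^2=1$ and $\sum|\nabla\chi_a|^2\le A\rho^{-2}$. Here $A\ge1$ depends only on $d$. The IMS localization formula reads
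$$\sum_aE(\chi_af)=E(f)+\int f^2\sum_a|\nabla\chi_a|^2\,w. \tag{12}$$

Let $e(x,\rho)\in[0,\infty]$ be $\rho^2$ times the infimum of the quotients of functions vanishing outside $B(x,\rho)$. Call a lattice point $a$ *active* if $e(a,\rho)\le2A$. Let $n(\rho)$ be the number of active points, and let $U$ be the union of their balls. Then, for a constant $c>0$,
$$\lambda_l\le2A\rho^{-2}\quad\text{if }l\le c\,n(\rho), \tag{13}$$
$$\|f\|^2\le2\int_Uf^2w+\rho^2E(f)\quad\text{for all }f\in H^1, \tag{14}$$
$$\lambda_k\ge c\rho^{-2}\quad\text{if }k>Nn(\rho). \tag{15}$$

For (13), select disjoint active balls. For (14), note that (12) bounds the sum of $\|\chi_af\|^2$ over inactive $a$ by $(\rho^2E(f)+A\|f\|^2)/(2A)$. In (15), $N$ is the constant of Proposition 3.4 for the family $\Omega\cap B(x,\rho)$. Every $k$-dimensional space contains an $f\ne0$ with mean zero on all pieces of all active balls. For this $f$, (2) and (14) give $\|f\|^2\lesssim\rho^2E(f)$.

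If $\Omega$ lies in a ball of radius $R\ge\rho$, then $n(\rho)\lesssim(R/\rho)^d$. So (15) proves the lower bound in part (i).

For the upper bound we need a definable version of $e$. Take the family of Corollary 3.7 with $n=1$ and $\varepsilon^2=1/(12A)$. Minimize $\rho^2$ times the quotient, approximated by Lemma 2.1, over its nonzero continuous members in $H^1$ that vanish outside $B(x,2\rho)$. After dividing by a constant, we obtain a definable $\tilde e$ with
$$e(x,2\rho)\lesssim\tilde e(x,\rho),\qquad\tilde e(x,\rho)\le e(x,\rho)\ \text{ whenever }e(x,\rho)\le2A. \tag{16}$$

**Lemma 3.8 (Boundedly many traps).** *There is $\gamma>0$ such that, for every $\rho$, the set $\{x:e(x,\rho)\le\gamma\}$ is covered by boundedly many balls of radius $\rho$.*

*Proof.* For $\gamma\le2A$, the set lies in $\{\tilde e\le\gamma\}$, which has boundedly many components. Suppose one component has diameter greater than $5N\rho$. Then it contains points $x_0,\dots,x_N$ with $|x_i-x_0|=5i\rho$.

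By (16), there are $N+1$ disjointly supported functions in $B(x_0,(5N+2)\rho)$ with quotients $\lesssim\gamma\rho^{-2}$. Some nonzero combination of them has mean zero on every Poincaré piece of this ball. Then (2) gives $1\lesssim\gamma$, which is false for small $\gamma$. ∎

*Proof of the upper bound in (i).* Fix a small constant $\eta>0$. Let $M\ge1$ and $s=\rho/M$. For an active point $a$, choose $f\neq0$ vanishing outside $B(a,\rho)$ with quotient at most $3A\rho^{-2}$.

Localize $f$ at scale $s$, writing $f_b=\chi_bf$. Call $b$ *slow* if $f_b\ne0$ and its quotient is at most $(\eta s)^{-2}$. By (12),
$$\sum_{b\text{ not slow}}\|f_b\|^2\le4A\eta^2\|f\|^2. \tag{17}$$

Suppose there are fewer than $\eta M$ slow points. The projections of their balls to the $i$-th axis form a set $I_i$ of length at most $2\eta\rho$. Define $H:\mathbb R^d\to\mathbb R^d$ by $H_i(x)=\int_0^{x_i}1_{\mathbb R\setminus I_i}$. This map is $1$-Lipschitz, is constant on each slow ball, and satisfies
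$$|x-x'|\le|H(x)-H(x')|+2\sqrt d\,\eta\rho .$$

Localize $f$ again, now with the functions $\chi\circ H$, where the $\chi$ are at scale $\eta\rho$. Their supports have diameter less than $\rho'=4\sqrt d\,\eta\rho$, and their gradients vanish on the slow balls. By (12) and (17), one localized function has quotient at most $(3A+4A^2)\rho^{-2}$. For small $\eta$, we therefore have $\rho'\le\rho$ and $e(x',\rho')\le\gamma$ at some $x'\in B(a,\rho)$. By Lemma 3.8, this happens for at most a bounded number $r_1\ge1$ of active points $a$.

Every other active point supplies at least $\eta M$ slow points. Each fine lattice point arises from boundedly many $a$. Selecting disjoint balls, we get
$$\lambda_l\le M^2(\eta\rho)^{-2}\quad\text{whenever}\quad l\le c'M\,(n(\rho)-r_1),$$
for a constant $c'>0$.

Now let $l\ge k>2Nr_1$, and take any $\rho$ with $c\rho^{-2}>\lambda_k$. By (15), $n(\rho)-r_1\ge k/(2N)$. So we can take $M\asymp l/k$. Letting $c\rho^{-2}$ decrease to $\lambda_k$ gives $\lambda_l\lesssim(l/k)^2\lambda_k$. ∎

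### 3.4 Logical Tameness of the Spectrum

*Proof of (ii).* **Step 1: Large $k$.** By Lemma 2.1, there is a definable $\tilde n(\rho)\in[0,\infty]$ comparable to $\rho^{-d}$ times the Lebesgue measure of the $\rho$-neighborhood of $\{x:\tilde e(x,\rho)\le2A\}$. By (16) we may normalize it so that $\tilde n\ge n$. Put
$$\Lambda(t,k)=\inf\{\rho^{-2}:N\tilde n(\rho)\ge k\}.$$
Then (15) gives $\lambda_k\ge c\Lambda(t,k)$.

Conversely, suppose $N\tilde n(\rho)\ge k$. Then $\{\tilde e\le2A\}$ contains $k'=\lfloor c''k\rfloor$ points at mutual distance at least $5\rho$, for a constant $c''\in(0,1)$. By (16), $\lambda_{k'}\lesssim\rho^{-2}$. For $k$ above a fixed bound we have $k'>r$, and part (i) gives $\lambda_k\lesssim\lambda_{k'}$. Hence $\lambda_k\asymp\Lambda(t,k)$, uniformly in these $k$.

**Step 2: The remaining $k$.** There are finitely many, so constants may now depend on $k$. Let $\lambda>\lambda_k$, and let $V$ be a $k$-dimensional space with quotients at most $\lambda$. Put $\rho^{-2}=2\lambda$.

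There is a $k$-dimensional space with quotients $\lesssim\lambda$ whose members vanish outside boundedly many balls of radius $2\rho$. If $c\,n(\rho)\ge k$, use functions in disjoint active balls. Otherwise $n(\rho)$ is bounded, and (14) gives $\|f\|^2\le4\int_Uf^2w$ on $V$. In that case use $\zeta V$, where $\zeta=(1-\operatorname{dist}(\cdot,U)/\rho)_+$.

By Corollary 3.7, approximate an orthonormal basis of this space to within $1/(2\sqrt k)$ by continuous functions $g_1,\dots,g_k$ from a fixed definable family. Then
$$\Big\|\sum a_ig_i\Big\|\ge|a|/2,\qquad E\Big(\sum a_ig_i\Big)\lesssim\lambda|a|^2 .$$
So restricting the min–max to spans of continuous $k$-tuples from that family changes $\lambda_k$ by at most a bounded factor. By Lemma 2.1, both integrals are comparable to definable functions of $t$, $a$ and the parameters of the $g_i$. In particular, linear independence and membership in $H^1$ are definable conditions. The restricted min–max is therefore comparable to a definable function of $t$, which we take as $\Lambda(t,k)$. ∎

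### 3.5 Equivalence of Spectral and Definable Basins

*Proof of (iii).* Part (i) gives $\lambda_{k+1}\le4C\lambda_k$ for $k>r$. So $k\le r$ once $\varepsilon<1/(4C)$. Let $V$ be the range of $\Pi_k$. Below, $o(1)$ tends to $0$ with $\varepsilon$, uniformly in $t$ and $k$.

**Step 1: Approximation by step functions.** Choose $\rho$ with $2A\rho^{-2}=\lambda_{k+1}/2$. By (13), $n(\rho)$ is bounded. A unit vector $f\in V$ satisfies $\rho^2E(f)\lesssim\varepsilon$.

Put $D=\varepsilon^{-1/4}$, and enlarge the active balls to radius $(D+1)\rho$. Apply (14) to $f\cdot\min(1,\operatorname{dist}(\cdot,U)/(D\rho))$. It shows that the integral of $f^2w$ outside the enlarged balls is $\lesssim\varepsilon+D^{-2}$.

Cut each enlarged ball into Poincaré pieces, and make these disjoint by removing earlier pieces from later ones. Let $W$ be the span of their indicators. By (2),
$$\operatorname{dist}(f,W)^2\lesssim D^2\varepsilon+D^{-2}\lesssim\sqrt\varepsilon .$$
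So $V$ is $o(1)$-close to a $k$-dimensional subspace $V'\subseteq W$. The dimension of $W$ is bounded. All unions of pieces belong to one definable family $\mathfrak B$. This family does not depend on $\varepsilon$, since the centers and the radius are parameters.

**Step 2: Disjoint supports.** Let $T:\mathbb R\to\mathbb R$ be $2$-Lipschitz with $T(0)=0$. For $f\in V$,
$$\operatorname{dist}(T\circ f,V)^2\le E(T\circ f)/\lambda_{k+1}\le4\varepsilon\|f\|^2 .$$
So every subspace $o(1)$-close to $V$ is preserved by all such $T$, up to relative error $o(1)$.

The normalized indicators of the pieces of positive mass identify $W$ with a Euclidean space, and $f\mapsto|f|$ acts coordinatewise. By compactness of the Grassmannian, $V'$ is $o(1)$-close to a $k$-dimensional $V''\subseteq W$ that is exactly closed under absolute values. Such a subspace is a finite-dimensional vector lattice. It has a basis $f_1,\dots,f_k$ of nonnegative unit vectors with disjoint supports.

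**Step 3: Constancy on the supports.** Choose a piece on which $f_i$ has norm $\gtrsim1$, and let $a_i$ be the value of $f_i$ there. The function $g=\min(2f_i,a_i)$ is $o(1)$-close to $V''$ and vanishes where $f_i$ does. So it is $o(1)$-close to a multiple of $f_i$. It equals $f_i$ on the chosen piece, so $\|g-f_i\|=o(1)$.

Pointwise, $|g-f_i|=\operatorname{dist}(f_i,\{0,a_i\})$. Hence $f_i$ is $o(1)$-close to $a_i1_{\mathcal B_i}$, where $\mathcal B_i=\{f_i>a_i/2\}\in\mathfrak B$. These sets are disjoint, and $\|\Pi_k-\Pi_{\mathcal B}\|=o(1)$. ∎

This completes the proof of Theorem 3.1.

### 3.6 The Finite Skeleton

**Corollary 3.9.** *Along any sequence of pairs $(t,k)$ with $\lambda_{k+1}>0$, the following are equivalent:*

1. *$\lambda_k/\lambda_{k+1}\to0$.*
2. *Eventually $k\le r$, and there are times $\tau$ and disjoint $\mathcal B_1,\dots,\mathcal B_k\in\mathfrak B$ with $\|P^\tau-\Pi_{\mathcal B}\|\to0$.*

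*Moreover, in the situation of Theorem 3.1(iii), for every $\tau\ge0$,*
$$\|P^\tau-\Pi_{\mathcal B}P^\tau\Pi_{\mathcal B}\|\le2\eta+e^{-\tau\lambda_{k+1}} .$$

*Proof.* Given statement 1, choose $\tau$ with $\tau\lambda_k\to0$ and $\tau\lambda_{k+1}\to\infty$, and apply (iii). Given statement 2, min–max gives $e^{-\tau\lambda_k}\to1$ and $e^{-\tau\lambda_{k+1}}\to0$. The last estimate follows from $\|P^\tau-\Pi_kP^\tau\Pi_k\|\le e^{-\tau\lambda_{k+1}}$. ∎

**Interpretation.** After the fast modes relax, the dynamics is described by a $k\times k$ matrix indexed by definable regions. This is a rigorous form of the finite skeleton proposed in [24].

There is also a consequence for discrete-time machines, which need not be reversible or definable.

**Corollary 3.10.** *Let $\Omega$ lie in a ball of radius $R$, let $\mu=w\,dx$, and let $0<\sigma\le R$. Consider a step that adds $\mathcal N(0,\sigma^2I)$ noise to the state and then applies an arbitrary Markov kernel. Let $P:L^2(\mu P)\to L^2(\mu)$ be its transfer operator. If $W$ is the span of the indicators of the Poincaré pieces, then*
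$$\operatorname{dist}(Pf,W)^2\lesssim(R/\sigma)^2\big(\|f\|_{\mu P}^2-\|Pf\|_\mu^2\big).$$
*In particular, at most $N$ singular values of $P$ exceed $1-c\sigma^2/R^2$, for a constant $c>0$.*

*Proof.* For bounded $f$, differentiate the Gaussian density and apply the Cauchy–Schwarz and Jensen inequalities. This gives $\sigma^2|\nabla Pf|^2\le P(f^2)-(Pf)^2$. Integrate, apply (2), and extend by density. For the last statement, restrict to the subspace where $Pf\perp W$, which has codimension at most $N$. ∎

## 4 Examples

**Example 4.1 (General kernels have untame basins).** On $\mathbb R/\mathbb Z$, let $n\ge4$ be even and let $\Theta$ be rotation by $2/n$. Let $M$ average a function separately over $[0,1/n)$ and $[1/n,2/n)$, and leave it unchanged elsewhere. Let $S_\delta$ average over a centered window of length $\delta$. Put
$$P_0=\tfrac13(\Theta+\Theta^{-1}+M),\qquad P=S_\delta P_0S_\delta .$$
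Then $P$ is a symmetric Markov operator. Its kernel is continuous, and is semialgebraic in $(x,y,1/n,\delta)$.

We have $3\langle f,(1-P_0)f\rangle=\|f-\Theta f\|^2+\|f-Mf\|^2$. This controls the squared distance from $f$ to the span of $1$ and $\psi_n(x)=(-1)^{\lfloor nx\rfloor}$, with a constant depending only on $n$. By min–max, the third eigenvalue of $P$ stays away from $1$ as $\delta\to0$. Meanwhile $\langle P\psi_n,\psi_n\rangle\to1$.

So the gap ratio of $1-P$ after rank two becomes arbitrarily large, and the second eigenfunction tends to $\pm\psi_n$. For large $n$, the function $\psi_n$ is nearly orthogonal to every step function with boundedly many steps. Thus part (iii) fails for general definable kernels, even smoothing and reversible ones.

**Example 4.2 (Sharpness).** An interval shows that the exponent $2$ in (i) is optimal, and a cube does the same for $2/d$. Each density $e^{\beta\cos2\pi nx}$ on $(0,1)$ is definable, and as $\beta\to\infty$ a gap opens at rank $n+1$. So it is the family that must be definable, not just its members.

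## 5 Related Work

### 5.1 Spectral Geometry of Tame Sets

The closest precedent is due to Gromov [17], who estimated the number of small Laplace eigenvalues of algebraic and semialgebraic sets by their degree. Proposition 3.4 and the lower bound in (i) are counterparts of that result for exponential weights. Valette and Valette [22, 23] proved Poincaré inequalities on a fixed subanalytic domain, and uniformly in o-minimal families for functions that vanish on the boundary. Dai and Yoshikawa [7] and Cao [5] found the order of the small eigenvalues in one-parameter Kähler degenerations. To our knowledge, no earlier result makes the spectrum of a general definable family definable up to a constant.

### 5.2 Metastability

Sharp low-temperature asymptotics are known for a fixed Morse potential [4, 18]. Related estimates hold for Morse–Bott potentials [2] and for other specified degeneracies [3, 9]. Le Peutrec, Nier and Viterbo [19] obtained exponential rates for a wide class that includes subanalytic potentials. Theorem 3.1 does not identify leading constants. In exchange it permits every degeneracy, and it remains uniform when the potential and the domain vary with the temperature.

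That a large gap produces *measurable* metastable sets goes back to Davies [8]. What is new in (iii) is the bound on their number and logical complexity. Bounds on eigenvalue ratios were proved under nonnegative Bakry–Émery curvature by Funano and Shioya [16], and with the optimal quadratic exponent by Liu [20]. In (i), definability takes the place of curvature beyond a bounded rank.

### 5.3 O-Minimal Methods and Localization

Parametric integrals of subanalytic functions are described exactly in [6]. Lemma 2.1 is only an approximate statement, which we use as a tool. Its proof combines the valuation method of [12] with the analysis of asymptotic integration by iterated logarithms in [1]. Bounding a derivative by following a definable curve through the points where it is large is a device from Yomdin–Gromov parametrization; see [21]. Counting eigenvalues by active balls follows the localization ideas of Fefferman and Phong [15].

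## 6 Discussion

**What is tame.** The theorem does not say that eigenfunctions or eigenvalues are exactly definable. It makes the basins definable up to an error that vanishes as the gap opens, and the time scales definable up to a constant factor.

**The size of the rank.** For neural energies, $r$ depends only on the architecture. Our proof gives no effective bound on it, and does not suggest that it is small.

**Open questions.** Can the constant in (ii) be replaced by $1+\varepsilon$, with $\Lambda$ depending on $\varepsilon$? Does the theorem hold in every o-minimal expansion of the real field? The special form of $(\mathcal S,\exp)$ is used only in Lemma 2.1(1), so the proof applies to any o-minimal structure with that property.

## A Approximate Integration of Definable Functions

This appendix proves Lemma 2.1. We name all real constants. On an elementary extension of $(\mathcal S,\exp)$, let $v$ be the valuation whose ring is the convex hull of $\mathbb R$. In Section A.1, $a\asymp b$ means $v(a)=v(b)$, the relation $a\prec b$ means that $a/b$ is infinitesimal, and $a\sim b$ means $a-b\prec b$. Let $\mathbb K\subseteq\mathbb R$ be the field of exponents of $\mathcal S$. We use two published results.

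* **Terms** [14, Theorem B]. Every definable function is piecewise a composition of $\mathcal S$-definable functions, $\exp$ and $\log$.
* **Valuation inequality** [10, §5]. Let $M$ be a model of the theory of $\mathcal S$, and let $[A]$ denote the $\mathcal S$-definable closure of $M\cup A$. For finite $A$, the $\mathbb K$-vector space $v([A]^\times)/v(M^\times)$ has dimension at most $|A|$.

### A.1 Primitives

It suffices to prove part (1) on the set where $w>0$. Suppose it fails. Finitely many candidates for $W$ can be combined piecewise. So compactness gives a point $(t,s)$ in an elementary extension, with $w=w_t(s)>0$ and $s\notin M=\operatorname{dcl}(t)$, such that no $M$-definable $W$ has $W'(s)\asymp w$.

Let $\mathbb F=\operatorname{dcl}(t,s)$. Since $s\notin M$, the rule $F(s)'=F'(s)$, for $M$-definable $F$, defines a derivation on $\mathbb F$. Write $a^\dagger=a'/a$.

**Claim.** *For each $u\in\mathbb F\setminus M$ there is $\theta\in M$ such that $y=u-\theta$ satisfies*
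$$v(y)\notin v(M^\times),\qquad(w/u')^\dagger\sim-y^\dagger .$$

*Proof.* By exchange, $w/u'=g(u)$ for an $M$-definable $g$. Dots denote derivatives in $u$. No $M$-definable $G$ has $\dot G(u)\asymp g(u)$. In particular $v(g(u))\notin v(M^\times)$, and so $\dot g(u)\ne0$. Put $\ell=g/\dot g$. The derivative of $g\ell$ is $g(1+\dot\ell)$. Hence $1+\dot\ell(u)$ is infinite or infinitesimal.

Suppose it is infinite. On an $M$-definable interval containing $u$, the function $\ell$ is $C^1$ and nonzero, with $|\dot\ell|\ge2$. The end $a$ toward which $|\ell|$ decreases lies in $M$, and $|\ell(u)|\ge2|u-a|$. Then $(u-a)g$ has derivative $g\,(1+(u-a)/\ell)\asymp g$, a contradiction.

So $\dot\ell(u)\sim-1$. For real $\varepsilon\in(0,1/2)$, take an $M$-definable interval containing $u$ on which $\ell\ne0$ and $|\dot\ell+1|<\varepsilon$. Let $a$ again be the end toward which $|\ell|$ decreases. Put $\theta_\varepsilon=a+\ell(a)$, using the one-sided limit. The mean value theorem gives
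$$|\ell(u)+(u-\theta_\varepsilon)|\le\varepsilon|u-\theta_\varepsilon| .$$

Suppose $u-\theta_\varepsilon\asymp c\in M$. Then for some integer $n$, there is an $M$-definable interval containing $u$, of length at most $n|c|$, on which $g$ is $C^1$ and nonzero and $|\ell|\ge|c|/n$. There $\log|g|$ varies by at most $n^2$. This contradicts $v(g(u))\notin v(M^\times)$.

Thus $v(\ell(u))=v(u-\theta_\varepsilon)\notin v(M^\times)$. The differences of the $\theta_\varepsilon$ lie in $M$ and are $O(\ell(u))$, so they are $\prec\ell(u)$. Hence $\ell(u)\sim-(u-\theta_{1/4})$. Since $(w/u')^\dagger=u'/\ell(u)$, the claim follows. ∎

Apply the claim repeatedly, with $u_0=s$, $y_n=u_n-\theta_n$ and $u_{n+1}=\log|y_n|$. Then $u_n'=1/(y_0\cdots y_{n-1})$, and the claim reads
$$w^\dagger+\sum_{i<n}\frac1{y_0\cdots y_i}\ \sim\ -\frac1{y_0\cdots y_n}. \tag{18}$$
Comparing (18) for $n$ and $n+1$ shows that $y_{n+1}$ is infinite. Since $v(y_n)\notin v(M^\times)$, we also have $y_n=O(u_n)$. Therefore $y_1\succ y_2\succ\cdots\succ1$.

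Call $A\subset\mathbb F^\times$ *free* if the valuations of its elements are $\mathbb K$-linearly independent over $v(M^\times)$. By the valuation inequality, they then span $v([A]^\times)$ over $v(M^\times)$.

The set $\{y_n:n\ge0\}$ is free. Indeed, taking logarithms in a relation $\prod|y_i|^{q_i}\asymp c\in M$ gives $\sum q_iy_{i+1}=c'+O(1)$ with $c'\in M$. If $q_j$ is the first nonzero exponent, then $y_{j+1}\asymp c'$, which is impossible.

By Zorn's lemma, extend $\{y_n\}$ to a free set $A$ that is maximal subject to $\log|a|\in[A]$ for all $a\in A$. We show that $[A]=\mathbb F$.

* The field $[A]$ is closed under $\log$. Each positive element is a product of a positive element of $M$, powers of elements $|a|$ with $a\in A$, and a factor $\asymp1$. The logarithm is $\mathcal S$-definable on compact subintervals of $(0,\infty)$.
* It is closed under $\exp$. For $c\in[A]$, maximality forces $e^c\asymp b$ for some positive $b\in[A]$. Then $c-\log b$ is finite, so $e^c=b\exp(c-\log b)\in[A]$.

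Since $s\in[A]$, the result on terms gives $[A]=\mathbb F$.

Thus $w^\dagger\in[A_0]$ for a finite $A_0\subset A$. Choose $n$ with $y_n\notin A_0$. By (18), $v(y_n)$ belongs to the value group of $[A_0\cup\{y_0,\dots,y_{n-1}\}]$. This contradicts freeness and proves part (1).

### A.2 Masses and Cores

Let $d=1$. Up to boundedly many points, split $\{w_t>0\}$ into boundedly many intervals on which $W_t$ is $C^1$ and $W_t'\asymp w_t$. Let $m(t)$ be the sum of the increments of $W_t$ over these intervals. When $0<m(t)<\infty$, take an interval with the largest increment. Normalize $W_t$ affinely so that it maps this interval onto $(0,1)$, and let $\varphi_t$ be the inverse. This proves (2) and (3) for $d=1$.

For $d>1$, apply this case to the last variable. We obtain a definable approximate marginal $m_1(t,x')$ and cores $\psi_{t,x'}$. If $\{x':m_1=\infty\}$ has interior, put $m(t)=\infty$. Otherwise that set is null, and we redefine $m_1$ to be $0$ there. Induction gives an approximate mass $m(t)$ and a core $\bar\varphi_t$ for $m_1(t,\cdot)$. By Fubini's theorem, $m(t)\asymp\int w_t$, and
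$$\varphi_t(u',u_d)=\big(\bar\varphi_t(u'),\ \psi_{t,\bar\varphi_t(u')}(u_d)\big)$$
is a core for $w_t$. ∎
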